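\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Hutch++ Beyond Quadratics:\\ Near-Optimal Gaussian Integration from Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the Gaussian mean of a function on $\R^d$ from queries to its values and gradients. For quadratic functions this is implicit trace estimation, where Hutch++ reduces the Monte Carlo cost from $O(1/\eps^2)$ to $O(1/\eps)$ in every dimension. We show that this speedup does not depend on linear algebra. The mean of any neural network of fixed depth, with smooth activations and bounded weight norms, can be estimated to error $\eps$ from $\eps^{-1-o(1)}$ non-adaptive queries, whatever its width and input dimension. The exponent is optimal, and without gradients $\Omega(1/\eps^2)$ queries are necessary.

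The result follows from a theorem about arbitrary classes of smooth functions: the number of gradients needed to learn a class is controlled by the metric entropy \emph{per dimension} of its restrictions to random subspaces. Our bounds concern queries. The estimator is not computationally efficient.
\end{abstract}

\section{Introduction}

Many computations come down to a Gaussian average $\E f(x)$, with $x\sim N(0,I_d)$ and $d$ large. Examples include the expected output of a model under input noise, a statistic of a generative model, and a normalizing constant under a Gaussian prior. When $f$ is computed by a program, reverse-mode differentiation returns $\nabla f(x)$ at a constant multiple of the cost of $f(x)$. It is therefore natural to count \emph{queries}, each returning $f(x)$ and $\nabla f(x)$ at one point. We want bounds on this count that do not depend on $d$.

\subsection{Monte Carlo and Hutch++}

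Averaging $f$ over $m$ Gaussian points gives variance $\Var(f)/m$, so error $\eps$ costs $O(1/\eps^2)$ queries. If $f(x)=\frac12x^TAx$ with $A$ symmetric, then $\E f=\frac12\tr A$, a gradient is a matrix-vector product, and this average is the estimator of Girard and Hutchinson \cite{Gir,Hut}. Meyer, Musco, Musco and Woodruff \cite{MMMW} showed that $O(1/\eps)$ products suffice whenever the nuclear norm of $A$ is at most $1$. Viewed as a statement about integration, this is unusual. The Monte Carlo exponent is halved in every dimension, although no direction is known in advance to matter more than another.

Their algorithm, Hutch++, has two steps. It spends $m$ products on a low-rank approximation with Frobenius error $O(m^{-1/2})$. It then applies Monte Carlo to the remainder, gaining a second factor $m^{-1/2}$. The second step works for any integrand, while the first is a fact about matrices. We ask whether the speedup survives when the gradient is nonlinear.

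\subsection{Our results}

Fix constants $M_0,M_1,\ldots\ge1$. Call a smooth $\sigma:\R\to\R$ \emph{admissible} if $|\sigma^{(j)}(t)|\le M_j(1+t^2)$ for all $j\ge0$ and all $t$. Define classes of functions on $\R^d$ by
\[
\cN_0=\{x\mapsto w\cdot x:\ |w|\le1\},\qquad
\cN_{l+1}=\Big\{\sum_i c_i\,\sigma_i\circ g_i:\ \sum_i|c_i|\le1,\ \sigma_i\text{ admissible},\ g_i\in\cN_l\Big\}.
\]
The sums are finite but arbitrarily long, and the activations need not be known. The class $\cN_1$ contains the quadratics above. Up to constants, $\cN_L$ contains all depth-$L$ networks with tanh, softplus, GELU or SiLU activations, arbitrary biases, and weight matrices of bounded Frobenius norm. Skip connections and multiplicative gates are also allowed (Section~\ref{sec:apps}).

Like Hutch++, our algorithm builds an approximation and averages the remainder. Its parameters are a finite set $\cF_0$ of mean-zero functions, a probability vector $\pi$ on $\cF_0$, and a number $\varsigma>0$. They are chosen in Section~\ref{sec:proof} and do not depend on $f$.

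\begin{algorithm}[H]
\caption{Monte Carlo with a control variate learned from gradients}\label{alg}
{\bfseries input}: Oracle for $f$ and $\nabla f$. Sample size $m$.\\
{\bfseries output}: Approximation to $\E f$.
\begin{algorithmic}[1]
\STATE Draw independent $x_t,z_t,\xi_t\sim N(0,I_d)$ for $t\le m$, and set $Y_t=\nabla f(x_t)+\varsigma\xi_t$.
\STATE Let $\hat f$ be the average of the $g\in\cF_0$ with weights proportional to
$\pi(g)\exp\big(-\frac1{2\varsigma^2}\sum_t|Y_t-\nabla g(x_t)|^2\big)$.
\STATE {\bfseries return} $Z=\frac1m\sum_t\big(f(z_t)-\hat f(z_t)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $L$, $(M_j)$ and $\delta>0$ there is a constant $C$ with the following property. For all $d$ and $\eps\in(0,1)$, Algorithm~\ref{alg} can be run with $m\le C\eps^{-1-\delta}$ so that, for every $f\in\cN_L$,
\[
\E Z=\E f\qquad\text{and}\qquad \Var Z\le\eps^2 .
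\]
\end{theorem}

A median of independent runs gives a high-probability guarantee. Every algorithm for this class needs $\Omega(1/\eps)$ queries, and $\Omega(1/\eps^2)$ if it sees only function values (Theorem~\ref{thm:lower}). So gradients give a quadratic speedup, up to a factor $\eps^{-o(1)}$.

The proof uses little about networks. To state what it needs, let $x,y$ be independent standard Gaussian vectors and write
\[
\partial^jf=\frac{d^j}{d\varphi^j}f(x\cos\varphi+y\sin\varphi)\Big|_{\varphi=0}.
\]
Let $G$ be a $d\times K$ matrix of independent $N(0,1)$ entries. For every unit vector $\alpha\in\R^K$ the point $G\alpha$ is standard Gaussian, and $\alpha\mapsto f(G\alpha)$ is a restriction of $f$ to a random subspace.

\begin{definition}\label{def}
Let $H\ge1$ and $p\ge2$. A class $\cF$ of smooth functions on $\R^d$ is \emph{$(H,p)$-regular} if it satisfies (A1) and (A2). It is \emph{nuclear} if it satisfies (A3).
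\begin{enumerate}
\item[(A1)] $\|\partial^jf\|_q\le C_{j,q}$ for all $f\in\cF$, $j\ge0$ and $q<\infty$.
\item[(A2)] For all $q<\infty$, $\delta>0$, $K\ge1$, $\lambda\in(0,1]$ and all probability measures $\mu$ on the unit sphere of $\R^K$, there are sets of functions $\cC_G$, depending measurably on $G$, such that
\[
\log|\cC_G|\le C'_{q,\delta}\,HK\lambda^{-p}(K/\lambda)^{\delta},
\qquad
\sup_{f\in\cF}\ \E_G\min_{c\in\cC_G}\|f(G\,\cdot)-c\|_{L^q(\mu)}^q\le\lambda^q .
\]
\item[(A3)] For each $f\in\cF$ there are a matrix $M\succeq0$ with $\tr M\le1$ and a function $\Gamma\ge 0$ such that $\nabla f(x)\nabla f(x)^T\preceq\Gamma(x)M$ for all $x$, and $\|\Gamma\|_q\le C''_q$ for all $q<\infty$.
\end{enumerate}
\end{definition}

Condition (A2) says that a restriction can be described to accuracy $\lambda$ with about $H\lambda^{-p}$ bits \emph{per dimension}. A gradient in $K$ dimensions consists of $K$ numbers, so $H\eps^{-p}$ is the query count one would hope for if none of these numbers were wasted. Our general theorem attains it.

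\begin{theorem}\label{thm:general}
Let $\cF$ be $(H,p)$-regular, $\delta>0$ and $\eps\in(0,1)$. Algorithm~\ref{alg} can be run with
\[
m=\big\lceil C\,H\eps^{-p}\,(dH/\eps)^{\delta}\big\rceil
\]
so that $\E|\nabla f(x)-\nabla\hat f(x)|^2\le\eps^2$ for every $f\in\cF$. If $\cF$ is also nuclear, then $d$ may be replaced by $1$. Here $C$ depends only on $\delta$, $p$ and the constants in Definition~\ref{def}.
\end{theorem}

Networks are nuclear and $(1,2)$-regular. They can therefore be learned to error $m^{-1/2+o(1)}$ from $m$ gradients, which is the nonlinear counterpart of the low-rank step of Hutch++. As a second application, any finite family $\cF$ of degree-$\ell$ polynomials can be learned to constant accuracy from about $(\log|\cF|)^{1-1/\ell}$ gradients (Corollary~\ref{cor:finite}).

\medskip\noindent\textbf{Limitations.} The set $\cF_0$ is very large, and we do not know whether the optimal exponent can be reached in polynomial time. The constants grow quickly with $L$ and $1/\delta$. The proof uses smoothness, so it does not cover ReLU activations.

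\subsection{Prior Work}

\textbf{Upper bounds.} Hutch++ has been refined in several ways \cite{JPWZ,PCK,ETW} and extended to trace-class operators \cite{BGKO}. In all of these works the oracle is linear. Closest in spirit to Theorem~\ref{thm:general} is the result of Amsel et al.\ \cite{Amsel} that a finite family $\cF$ of matrices can be learned from $\tilde O(\sqrt{\log|\cF|})$ products.

Integrating an approximation exactly and sampling the remainder is classical \cite{Novak}. The standard dimension-free improvements on Monte Carlo use weighted spaces, in which the coordinates have decaying importance \cite{SW,Owen}. Our network classes are rotation invariant, so they have no such weights. Voigtlaender \cite{Voi} determines, up to logarithms, how well Barron functions can be recovered from values in each fixed dimension. Wu et al.\ \cite{Wu} estimate the mean output of wide random networks more efficiently than sampling, but they use the weights.

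Milli et al.\ \cite{Milli} recover two-layer ReLU networks with linearly independent weights from gradient queries, and Chen, Klivans and Meka \cite{CKM} learn general two-layer ReLU networks from value queries. Both query bounds grow with the width. Using gradients to locate a relevant subspace is well established \cite{CDW,DKKTZ}, and Lemma~\ref{lem:start} is of this kind. We know of no published $o(\eps^{-2})$ bound for integrating $\cN_L$ that is independent of width and dimension.

We borrow three techniques. Bounding prediction error by the chain rule for mutual information follows Yang and Barron \cite{YB}. Replacing a Gaussian block by block is Lindeberg's method, in a form familiar from pseudorandom generators \cite{Kane}. Our covering bound for networks follows Bartlett \cite{Bar} and the convex hull estimates of \cite{CKP}. The new ingredients are Lemma~\ref{lem:hybrid} and the recursion built on it.

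\medskip\noindent\textbf{Lower bounds.} Since $\cN_1$ contains quadratics, hardness is inherited from trace estimation. Wimmer, Wu and Zhang \cite{WWZ} prove an $\Omega(1/\eps^2)$ bound for quadratic form queries. The nearly linear bound of \cite{MMMW} for matrix-vector queries was sharpened by Woodruff, Zhang and Zhang \cite{WZZ}. Section~\ref{sec:lower} gives short proofs in our normalization.

\section{Preliminaries}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm. We write $\|X\|_q=(\E|X|^q)^{1/q}$, where the expectation covers all randomness, including that of a random function. Unless stated otherwise, $x$ and $y$ are standard Gaussian and independent of everything else. Put $x_\varphi=x\cos\varphi+y\sin\varphi$. By rotation invariance, the law of $\frac{d^j}{d\varphi^j}f(x_\varphi)$ does not depend on $\varphi$. We have
\[
\partial f=y\cdot\nabla f(x),\qquad \partial^2f=y^T\nabla^2f(x)y-x\cdot\nabla f(x).
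\]
Hence $\|\partial f\|_2=\|\nabla f\|_2$. Taking the variance in $y$ gives $2\,\E\|\nabla^2f(x)\|_F^2\le\|\partial^2f\|_2^2$. Under (A1), all moments of $|\nabla f(x)|$ are bounded.

\medskip\noindent\textbf{Gaussian analysis.} We use the Poincar\'e inequality $\Var f\le\|\nabla f\|_2^2$. Parseval's identity in $\varphi$ and H\"older's inequality give
\begin{equation}\label{eq:interp}
\|\partial^jf\|_2\le\|f\|_2^{1-j/s}\,\|\partial^sf\|_2^{j/s}\qquad(0\le j\le s).
\end{equation}
Let $\Pi$ be an $r\times d$ matrix of independent $N(0,1/r)$ entries. For a symmetric matrix $A$, and a set $V$ of at most $e^{2k}$ nonzero vectors with $k\ge1$,
\begin{equation}\label{eq:sketch}
\E\big(\tr\Pi A\Pi^T-\tr A\big)^2=\frac2r\|A\|_F^2,
\qquad
\E\max_{v\in V}\Big(\frac{|\Pi v|}{|v|}-1\Big)^2\le\frac{Ck}{r}.
\end{equation}
These are the variance of Hutchinson's estimator and the Johnson--Lindenstrauss bound.

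\medskip\noindent\textbf{Information.} We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information in nats. For probability measures $P,\tilde P$, an event $E$ and $b>0$,
\begin{equation}\label{eq:change}
b\,P(E)\le\KL(P\|\tilde P)+e^b\tilde P(E),
\qquad
\tilde P(E)\le2P(E)+2\KL(P\|\tilde P).
\end{equation}
The first is the Donsker--Varadhan inequality for the function $b\mathbf 1_E$. The second follows from $\big(\sqrt{P(E)}-\sqrt{\tilde P(E)}\big)^2\le\int(\sqrt{dP}-\sqrt{d\tilde P})^2\le\KL(P\|\tilde P)$.

\section{Complexity Analysis}

The idea is easiest to see for a random symmetric matrix $A$. Suppose that for a typical $x$ we can list $e^k$ candidates for $Ax$. By Johnson--Lindenstrauss, a sketch $G^TAx$ of length $O(k)$ identifies the right candidate, so $G^TA$ determines $A$. Symmetry suggests repeating the argument on the other side, and concluding that $G^TAG$ determines $A$. Lemma~\ref{lem:hybrid} proves a nonlinear statement of this kind: if $\nabla f(x)$ has $e^k$ candidates, then $f$ is nearly determined by its restriction to about $k$ random dimensions.

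By (A2), that restriction takes about $kH\eps^{-p}$ bits to describe. Among the next $m$ queries, a typical one then reveals only $kH\eps^{-p}/m$ bits, so its answer has a much shorter list of candidates once $m\gg H\eps^{-p}$. We repeat until one candidate remains.

\subsection{Random subspaces determine the function}

In the next lemma the pair $(f,f')$ may depend on $G$, although neither function does so alone. We will choose the pair to nearly agree on the range of $G$.

\begin{lemma}\label{lem:hybrid}
Let $f$ be a random element of a finite class satisfying (A1), let $T$ be any random variable, and put $u=f-\E[f\mid T]$. Suppose that $\|\partial^ju\|_2\le a$ for $0\le j\le3$. Suppose also that there are lists $\cL(T,x)$ of at most $e^k$ vectors, $k\ge1$, with
\[
\big\|\dist(\nabla f(x),\cL(T,x))\big\|_2\le\rho\le a .
\]
Let $B\ge2$, and let $G=[G_1,\dots,G_B]$ consist of $d\times r$ Gaussian blocks independent of $(f,T)$. Let $f'$ be any random function such that $(f',T,G)$ has the same law as $(f,T,G)$. Let $\alpha=B^{-1/2}(\alpha_1,\dots,\alpha_B)$, where the $\alpha_b$ are uniform unit vectors in $\R^r$, independent of each other and of everything else. Then for $h=f-f'$ and $\Psi(s)=(|s|-\lambda)_+^2$, with any $\lambda\ge0$,
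\[
\big|\E\Psi(h(x))-\E\Psi(h(G\alpha))\big|\le C\big(a\rho+a^2\sqrt{k/r}+a^2/\sqrt B\big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We use only that $\Psi'(0)=0$ and that $\Psi'$ is $2$-Lipschitz. Put $u'=f'-\E[f\mid T]$, so that $h=u-u'$. With fresh Gaussian vectors $z_1,\dots,z_B$, define
\[
X_b=B^{-1/2}\Big(\sum_{i\le b}G_i\alpha_i+\sum_{i>b}z_i\Big).
\]
Then $X_0$ is a fresh Gaussian and $X_B=G\alpha$. Fix $b\ge 1$ and let $\sin\tau=B^{-1/2}$. Both $X_b$ and $X_{b-1}$ have the form $w\cos\tau+y\sin\tau$, where $w$ is the normalized sum of the other $B-1$ terms, and $y$ is $G_b\alpha_b$ or $z_b$ respectively.

For either choice of $y$, the pair $(w,y)$ is standard Gaussian and independent of $(f,T)$. Also, $G_b$ is independent of $(f,T,w)$. Both statements hold with $f'$ in place of $f$. We therefore bound norms of expressions in $h$ by treating $u$ and $u'$ separately.

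\emph{Expansion.} Put $v=\nabla h(w)$. Taylor's theorem in $\tau$, with integral remainder, gives
\[
h(w\cos\tau+y\sin\tau)=A_0+\tau A_1+\tfrac12\tau^2A_2+\tau^3A_3,
\]
where $A_0=h(w)$, $A_1=y\cdot v$, $A_2=y^T\nabla^2h(w)y-w\cdot v$, and every $\|A_j\|_2\le2a$. Let $D=\frac12\tau^2A_2+\tau^3A_3$. Then
\[
|\Psi(A_0+\tau A_1+D)-\Psi(A_0+\tau A_1)-\Psi'(A_0)D|\le2|D|\,(\tau|A_1|+|D|).
\]
Since $|\Psi'(A_0)|\le2|A_0|$, Cauchy--Schwarz yields
\begin{equation}\label{eq:expand}
\E\Psi\big(h(w\cos\tau+y\sin\tau)\big)=\E\Psi(A_0+\tau A_1)+\tfrac12\tau^2\,\E[\Psi'(A_0)A_2]+O(\tau^3a^2).
\end{equation}
We compare each main term for the two choices of $y$. Let $\Pi=G_b^T/\sqrt r$. Below, ``conditionally'' means given $(f,f',T,G,w)$.

\emph{The Hessian term.} Conditionally, the two means of $A_2$ differ by $\tr(\Pi\nabla^2h(w)\Pi^T)-\tr\nabla^2h(w)$. Applying the first part of \eqref{eq:sketch} to $u$ and to $u'$ bounds the $L^2$ norm of this difference by $2a/\sqrt r$. So the second term of \eqref{eq:expand} changes by $O(\tau^2a^2/\sqrt r)$.

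\emph{The gradient term.} The two versions of $A_1$ are $\sqrt r\,\alpha_b\cdot\Pi v$ and $z_b\cdot v$. Conditionally they have mean zero, with standard deviations $|\Pi v|$ and $|v|$. Write $\alpha_b=g/|g|$ with $g\sim N(0,I_r)$. The first version is within $C|\Pi v|/\sqrt r$ of the Gaussian $g\cdot\Pi v$ in conditional $L^2$ norm. So the two versions can be coupled at conditional $L^2$ distance at most
\[
W=\big||\Pi v|-|v|\big|+C|\Pi v|/\sqrt r .
\]
The function $\chi(s)=\Psi(A_0+s)-\Psi'(A_0)s$ satisfies $|\chi(s)-\chi(s')|\le2|s-s'|(|s|+|s'|)$. Also $\|v\|_2\le 2a$ and $\|\Pi v\|_2\le2a$. Hence the first term of \eqref{eq:expand} changes by at most
\[
2\tau^2\,\E\big[W(|\Pi v|+|v|)\big]\le8\tau^2a\|W\|_2 .
\]

To bound $W$, write $\nabla f(w)=\ell+e$ and $\nabla f'(w)=\ell'+e'$, where $\ell,\ell'$ are nearest points of the common list $\cL(T,w)$. Each of $e,e'$ is independent of $\Pi$, so $e,e',\Pi e,\Pi e'$ all have $L^2$ norm at most $\rho$. Let $\Delta$ be the largest relative distortion under $\Pi$ of a nonzero difference of list elements, or zero if there is none. Then
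\[
\big||\Pi v|-|v|\big|\le\Delta\,|\ell-\ell'|+|e|+|e'|+|\Pi e|+|\Pi e'|,
\]
and $|\ell-\ell'|\le|\nabla u(w)|+|\nabla u'(w)|+|e|+|e'|$. Given $(T,w)$, each of these last four terms is independent of $\Delta$, and $\E[\Delta^2\mid T,w]\le Ck/r$ by \eqref{eq:sketch}. Thus $\|W\|_2\le C(\rho+a\sqrt{k/r})$.

One replacement therefore changes the expectation by $O\big(\tau^2(a\rho+a^2\sqrt{k/r}+a^2\tau)\big)$. There are $B$ replacements, and $\tau=O(B^{-1/2})$.
\end{proof}

\subsection{Queries shorten the lists}\label{sec:lists}

Let $\cF$ be as in Theorem~\ref{thm:general}. We may assume that every $f\in\cF$ has mean zero and $\|\nabla f\|_2\le1$. Rescaling changes only constants. Centering leaves gradients unchanged, and it preserves (A2) because the means are bounded and can be encoded with $O(\log(2/\lambda))$ further bits.

Let $n=\max(n_0,dH/\eps)$, or $n=\max(n_0,H/\eps)$ in the nuclear case. Here $n_0$ is a large constant that depends on $p$, the regularity constants, and the exponents $\beta,\delta$ below. Set $\varsigma=n^{-5}/\sqrt d$, so that $|\varsigma\xi_t|\le n^{-4}$ except with probability $e^{-\Omega(n^2)}$.

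In this subsection $f$ is drawn from an arbitrary prior on a finite subset of $\cF$. Let $T_t=(x_i,Y_i)_{i\le t}$ be the first $t$ samples, as in Algorithm~\ref{alg}. Define the \emph{list error} by
\[
\cE(t,k)=\min_{\cL}\big\|\dist(\nabla f(x),\cL(T_t,x))\big\|_2 ,
\]
where the minimum is over lists of at most $e^k$ vectors. It is nonincreasing in $t$ and $k$, and $\cE(t,0)$ is the error of the posterior mean. The next two lemmas assume that
\begin{equation}\label{eq:state}
\cE(t,0)\le\eta,\qquad\cE(t,k)\le\rho,\qquad n^{-2}\le\rho\le\eta\le1,\qquad1\le k\le n^{\lceil p\rceil+2}.
\end{equation}
We first turn short lists into a short description of $f$.

\begin{lemma}\label{lem:describe}
Fix $\beta>0$ and assume \eqref{eq:state}. For each $\lambda\in[\rho,1]$ there is a random function $f'$, jointly distributed with $(f,T_t)$, such that
\[
I(f;f'\mid T_t)\le n^\beta Hk(\eta/\rho)^4\lambda^{-p}
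\qquad\text{and}\qquad
\Pr\big[|\nabla f(x)-\nabla f'(x)|>\lambda\big]\le n^\beta\eta\rho/\lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $\gamma>0$ be small in terms of $\beta$ and $p$. Put $u=f-\E[f\mid T_t]$. The Poincar\'e inequality gives $\|u\|_2\le\eta$, and (A1) gives $\|\partial^su\|_2\le C_s$. Since $\eta\ge n^{-2}$, inequality \eqref{eq:interp} with $s$ large shows that Lemma~\ref{lem:hybrid} applies with $a=n^\gamma\eta$. Choose $B=\lceil2(\eta/\rho)^2\rceil$ and $r=\lceil k\rceil B$. The error in that lemma is then $O(n^{2\gamma}\eta\rho)$, and $G$ has $K=O(k(\eta/\rho)^4)$ columns.

Apply (A2) at accuracy $\lambda n^{-3\gamma}$, with $\mu$ the law of $\alpha$, with $q$ large, and with the exponent $\delta$ in (A2) small. Let $Q$ be the index of an element of $\cC_G$ nearest to $f(G\,\cdot)$. Let $f'$ be a conditionally independent copy of $f$ given $(T_t,G,Q)$. Since $G$ is independent of $(f,T_t)$,
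\[
I(f;f'\mid T_t)\le I(f;Q\mid T_t,G)\le\sup_G\log|\cC_G| .
\]
This gives the first claim.

The functions $f$ and $f'$ share a codeword, so $h=f-f'$ satisfies $\|h(G\alpha)\|_q\le2\lambda n^{-3\gamma}$. Take $\Psi(s)=(|s|-\lambda n^{-2\gamma})_+^2$. For $q$ large,
\[
\E\Psi(h(G\alpha))\le(2n^{-\gamma})^q\le n^{-4}\le\eta\rho .
\]
Lemma~\ref{lem:hybrid} now gives $\E\Psi(h(x))=O(n^{2\gamma}\eta\rho)$, and hence
\begin{equation}\label{eq:values}
\Pr\big[|h(x)|>2\lambda n^{-2\gamma}\big]=O(n^{6\gamma}\eta\rho/\lambda^2).
\end{equation}

It remains to pass from values to gradients. A finite difference formula of order $s$ for $\varphi\mapsto h(x_\varphi)$, with step $n^{-\gamma}$, reads
\[
y\cdot\nabla h(x)=n^\gamma\sum_{i=0}^sc_i\,h(x_{in^{-\gamma}})+\mathrm{Rem}.
\]
The $c_i$ depend only on $s$, and $\|\mathrm{Rem}\|_2\le C_sn^{-\gamma s}\|\partial^{s+1}h\|_2\le n^{-2}$ for $s$ large. Each $x_\varphi$ is standard Gaussian and independent of $h$. By \eqref{eq:values}, a union bound and Chebyshev's inequality, $|y\cdot\nabla h(x)|\le\lambda/2$ except with probability $O(n^{6\gamma}\eta\rho/\lambda^2)$. On the other hand, given that $|\nabla h(x)|>\lambda$, we have $|y\cdot\nabla h(x)|>\lambda/2$ with probability at least $1/2$. The second claim follows.
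\end{proof}

Further queries turn the short description back into lists.

\begin{lemma}\label{lem:round}
Fix $\beta>0$ and assume \eqref{eq:state}. For an integer $m\ge1$, put $\kappa=Hk\rho^{-p}(\eta/\rho)^4/m$.
\begin{enumerate}
\item[(a)] If $k'\ge\kappa+\log^2n$, then $\cE(t+m,k')^2\le n^\beta\eta\rho$.
\item[(b)] If $\kappa\le1$, then $\cE(t+m,0)^2\le n^\beta\eta\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of powers of two in $[\rho,1]$, so $|\Lambda|=O(\log n)$. Put $\theta=|\Lambda|n^{\beta/2}\eta\rho$. We use the following observation twice. If $X\ge0$ has all moments bounded, and
\begin{equation}\label{eq:tails}
\Pr[X>6\lambda]=O(\theta/\lambda^2)\quad\text{for all }\lambda\in\Lambda,
\end{equation}
then $\E X^2\le n^\beta\eta\rho$. Indeed, the range $X\le6$ contributes $O(\rho^2+|\Lambda|\theta)$. By H\"older's inequality and $\theta\ge n^{-4}$, the rest contributes at most $C_q\theta^{1-2/q}\le C_qn^{8/q}\theta$, and we take $q$ large.

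For $\lambda\in\Lambda$, take $f'_\lambda$ from Lemma~\ref{lem:describe} with exponent $\beta/2$. Make it conditionally independent of the later samples given $(f,T_t)$. Since $p\ge2$, we have $\lambda^{-p}\le\rho^{-p}\rho^2/\lambda^2$. The chain rule and data processing give
\[
\sum_{s=t}^{t+m-1}I(f'_\lambda;x_{s+1},Y_{s+1}\mid T_s)\le I(f'_\lambda;f\mid T_t)\le n^{\beta/2}m\kappa\rho^2/\lambda^2 .
\]
Multiply by $\lambda^2$, sum over $\Lambda$, and average over $s$. This gives a single deterministic $s<t+m$ with
\[
I_\lambda:=I(f'_\lambda;x,Y\mid T_s)\le\kappa\theta/\lambda^2\quad\text{for all }\lambda\in\Lambda,
\]
where $(x,Y)$ now denotes sample $s+1$. By monotonicity it suffices to bound the list error at time $s$.

Fix $\lambda$. Let $P$ be the law of $(T_s,x,Y,f'_\lambda)$. Let $\tilde P$ be the law obtained by resampling $f'_\lambda$ given $T_s$ alone, so that $\KL(P\|\tilde P)=I_\lambda$. Let $E$ be the event $|Y-\nabla f'_\lambda(x)|\le2\lambda$. The added noise exceeds $\lambda$ with probability at most $n^{-4}\le\theta$, so Lemma~\ref{lem:describe} gives $P(E^c)=O(\theta/\lambda^2)$.

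(a) Given $(T_s,x)$, call $v\in\R^d$ \emph{heavy} if
\[
\Pr\big[|v-\nabla f'_\lambda(x)|\le2\lambda\ \big|\ T_s,x\big]\ge e^{-k'/2}.
\]
The event that $E$ holds and $Y$ is not heavy has $\tilde P$-probability at most $e^{-k'/2}$. By the first part of \eqref{eq:change} with $b=k'/4$, its $P$-probability is at most $4(I_\lambda+e^{-k'/4})/k'=O(\theta/\lambda^2)$. So $Y$ is heavy except with probability $O(\theta/\lambda^2)$.

Take a maximal set of heavy points at pairwise distances greater than $4\lambda$. Their balls of radius $2\lambda$ are disjoint, so there are at most $e^{k'/2}$ of them. Let $\cL$ consist of these sets for all $\lambda\in\Lambda$, together with $0$. Then $|\cL|\le e^{k'}$. The variable $X=\dist(\nabla f(x),\cL)$ is at most $|\nabla f(x)|$ and satisfies \eqref{eq:tails}.

(b) The second part of \eqref{eq:change} gives $\tilde P(E^c)=O(\theta/\lambda^2)$. So a vector generated from $(T_s,x)$ alone is within $3\lambda$ of $\nabla f(x)$, except with probability $O(\theta/\lambda^2)$. The same holds for a conditionally independent copy $f''$ of $f$ given $T_s$. Therefore $X=|\nabla f(x)-\nabla f''(x)|$ satisfies \eqref{eq:tails}. Finally, $\E X^2=2\,\cE(s,0)^2$.
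\end{proof}

The last lemma starts the recursion. It is the only place where the dimension affects the number of queries.

\begin{lemma}\label{lem:start}
Let $0<\delta\le1/(p+6)$ and $m_0=\lceil H\eps^{-p}n^{(p+6)\delta}\rceil$. Then $\cE(m_0,n^{\lceil p\rceil+2})\le\eps n^{-\delta}$.
\end{lemma}

\begin{proof}
Note that $\eps n^{-\delta}\ge n^{-2}$, and that $\E\big[|\nabla f|^2\mathbf 1_{|\nabla f|>n}\big]\le n^{-6}$ by (A1). If $d\le n$, use as the list an $n^{-3}$-net, containing $0$, of the ball of radius $n$. The logarithm of its size is $O(d\log n)$.

In the nuclear case, use such a net inside $V=\mathrm{span}(Y_1,\dots,Y_{m_0})$. Since $m_0\le2n^{p+1}$, this list is small enough. It remains to bound $\dist(\nabla f(x),V)$. Let $D_t$ be the distance from $Y_t$ to the span of its predecessors. By Gram--Schmidt, $D_t=w_t\cdot Y_t$, where the nonzero $w_t$ are orthonormal. So (A3) gives
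\[
\sum_{t\le m_0+1}D_t^2\le2\sum_t\Gamma(x_t)\,w_t^TMw_t+2\sum_t|\varsigma\xi_t|^2\le2\max_t\Gamma(x_t)+2\sum_t|\varsigma\xi_t|^2 .
\]
The moment bounds give $\E\max_t\Gamma(x_t)\le n^\delta$. By exchangeability, $\E D_t^2$ is nonincreasing in $t$. Hence
\[
\E\dist(\nabla f(x),V)^2=O(n^\delta/m_0+n^{-10})=O(\eps^2n^{-7\delta}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

\begin{proof}
Decrease $\delta$ so that $1/\delta$ is an integer that is at least $p+6$. Let $N=(\lceil p\rceil+2)/\delta$ and $\beta=\delta/3^N$, and take $m_0$ from Lemma~\ref{lem:start}.

\emph{Reducing the error.} Fix a finitely supported prior. Suppose that $t\ge m_0$ and $\cE(t,0)\le\eta$, where $\eps\le\eta\le1$. Define
\[
k_i=n^{(N-i)\delta},\qquad\rho_i=\eta\,n^{-\delta/3^i}.
\]
We claim that $\cE(t+im_0,k_i)\le\rho_i$ for $0\le i<N$. For $i=0$ this follows from Lemma~\ref{lem:start}. Given the claim for $i$, apply Lemma~\ref{lem:round} with $m_0$ new samples. Since $\rho_i\ge\eta n^{-\delta}\ge\eps n^{-\delta}$,
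\[
\kappa\le k_i\,H\eps^{-p}n^{(p+4)\delta}/m_0\le k_in^{-2\delta}.
\]
Since $\beta\le\delta/3^{i+1}$, we also have $n^\beta\eta\rho_i\le\rho_{i+1}^2$. If $i+1<N$, then $k_{i+1}\ge\kappa+\log^2n$, and part (a) proves the claim for $i+1$. If $i+1=N$, then $\kappa\le1$, and part (b) gives
\[
\cE(t+Nm_0,0)\le\rho_N=\eta\,n^{-\beta}.
\]

Start from $\eta=1$ and repeat until the bound falls to $\eps$ or below. As $\eps\ge1/n$, at most $1/\beta$ repetitions are needed. So for every finitely supported prior, the posterior mean based on $m\ge(1+N/\beta)m_0$ samples has mean squared gradient error at most $\eps^2$. The values of $m$ and $\varsigma$ do not depend on the prior.

\emph{From priors to the worst case.} By (A1), $\cF$ is bounded in the Gaussian Sobolev space $W^{2,2}(\R^d)$, which embeds compactly in $W^{1,2}(\R^d)$. So for any $\zeta>0$ it has a finite $\zeta$-net $\cF_0\subset\cF$ in the norm $\|\nabla\cdot\|_2$. For a prior $\nu$ on $\cF_0$, let $R(g,\nu)$ be the mean squared gradient error of its posterior mean when the true function is $g$. Let $R(\nu)=\sum_g\nu(g)R(g,\nu)$. All likelihoods are positive, so these quantities are continuous in $\nu$.

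Choose $\pi$ to maximize $R$. Its posterior mean is the $\hat f$ of Algorithm~\ref{alg}. Fix $g\in\cF_0$, and let $\pi_s$ be the mixture that gives weight $1-s$ to $\pi$ and weight $s$ to $g$. Since a posterior mean is optimal for its own prior,
\[
R(\pi)\ge R(\pi_s)\ge(1-s)R(\pi)+sR(g,\pi_s).
\]
Letting $s\to0$ gives $R(g,\pi)\le R(\pi)\le\eps^2$.

Finally, let $f\in\cF$ be within $\zeta$ of $g\in\cF_0$. The laws of the samples under $f$ and $g$ have divergence at most $m\zeta^2/(2\varsigma^2)$, and every possible output has $\|\nabla\hat f\|_2\le1$. By Pinsker's inequality, the mean squared error at $f$ is at most $2\eps^2$ once $\zeta$ is small enough. Rescaling $\eps$ and $\delta$ completes the proof.
\end{proof}

\section{Networks and Polynomials}\label{sec:apps}

\subsection{Deep networks}

We first justify the examples in the introduction. Let $h_0(x)=x$ and $h_l=\sigma(W_lh_{l-1}+b_l)$, where $\|W_l\|_F\le D$ and every derivative of $\sigma$ of positive order is bounded. We claim that $c\cdot(h_l-h_l(0))\in\cN_l$ whenever $|c|\le1$, with $(M_j)$ depending only on $\sigma$ and $D$.

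Write the nonzero rows of $W_l$ as $s_iw_i$ with $s_i>0$ and $|w_i|=1$. Let $a_i$ be the corresponding preactivation at $x=0$. Then
\[
c\cdot(h_l-h_l(0))=\sum_i\frac{c_is_i}{D}\,\sigma_i\big(w_i\cdot(h_{l-1}-h_{l-1}(0))\big),
\qquad
\sigma_i(t)=D\,\frac{\sigma(a_i+s_it)-\sigma(a_i)}{s_i}.
\]
The $\sigma_i$ are admissible, and $\sum_i|c_i|s_i\le D$, so the claim follows by induction. Adding a constant to $f$ does not affect the error of Algorithm~\ref{alg}.

The identity is admissible, which allows skip connections. So is $t^2/2$, and polarization shows that $gh/4\in\cN_{l+1}$ for $g,h\in\cN_l$. Up to a constant factor, this covers gates, and forms given by tensors of any fixed order with bounded nuclear norm. For suitable $(M_j)$, we also have $e^{-g}\in\cN_{l+1}$ for every nonnegative $g\in\cN_l$, which covers the associated normalizing constants.

\begin{lemma}\label{lem:networks}
The class $\cN_L$ is nuclear and $(1,2)$-regular, with constants depending only on $L$ and $(M_j)$.
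\end{lemma}

The proof uses standard covering arguments and appears in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:networks}, we may apply the nuclear case of Theorem~\ref{thm:general} with accuracy $\sqrt\eps$. This gives a sample size $1/\eps\le m\le C\eps^{-1-\delta}$ for which $\E|\nabla f(x)-\nabla\hat f(x)|^2\le\eps$. The function $\hat f$ has Gaussian mean zero and is independent of the $z_t$, so $\E[Z\mid\hat f]=\E f$. By the Poincar\'e inequality,
\[
\Var Z=\frac1m\,\E\Var_x\big(f(x)-\hat f(x)\big)\le\frac{\eps}{m}\le\eps^2.\qedhere
\]
\end{proof}

\subsection{Finite families of polynomials}

\begin{corollary}\label{cor:finite}
Let $\cF$ be a finite set of polynomials on $\R^d$ of degree at most $\ell$, with $|\cF|\ge3$ and $\|f\|_2\le1$ for all $f\in\cF$. For every $\delta>0$, the guarantee of Theorem~\ref{thm:general} holds with
\[
m\le C_{\ell,\delta}\,(\log|\cF|)^{1-1/\ell}\,\eps^{-2}\,(d\log|\cF|/\eps)^{\delta}.
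\]
\end{corollary}

\begin{proof}
Each $\partial^jf$ is a polynomial of degree at most $\ell$ in $(x,y)$, with $L^2$ norm at most $\ell^j$. Gaussian hypercontractivity gives (A1).

For (A2), we may take $\cC_G$ to be all restrictions of members of $\cF$. Alternatively, we may take a $\lambda/2$-net, containing $0$, of the polynomials of degree at most $\ell$ in $K$ variables with $L^q(\mu)$ norm at most $C/\lambda$. Restrictions of larger norm contribute at most $\|f\|_{2q}^{2q}(\lambda/C)^q\le\lambda^q/2$ to the expectation in (A2). The better of the two choices gives
\[
\log|\cC_G|\le C'\min\{\log|\cF|,\ K^\ell\log(2/\lambda)\}\le C'K(\log|\cF|)^{1-1/\ell}\lambda^{-2}.\qedhere
\]
\end{proof}

For $\ell=2$ this recovers the square-root dependence of \cite{Amsel}. Their guarantee is stronger in that case: it allows targets outside the family and has no factor $d^\delta$.

\section{Lower Bounds}\label{sec:lower}

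The following versions of bounds from \cite{WZZ,WWZ} show that the exponent in Theorem~\ref{thm:main} is optimal, and that gradients are needed to reach it.

\begin{theorem}\label{thm:lower}
Let $L\ge1$, $\eps\le1/20$ and $d\ge C/\eps^2$ for a large constant $C$. Consider a possibly adaptive algorithm that, for every $f\in\cN_L$, estimates $\E f$ to error $\eps$ with probability at least $2/3$. It makes $\Omega(1/\eps)$ queries. If it sees only function values, it makes $\Omega(1/\eps^2)$ queries.
\end{theorem}

\begin{proof}
Suppose that the algorithm makes $m\le1/\eps$ queries. Let $A$ be a symmetric $2m\times2m$ matrix with independent centered Gaussian entries on and above the diagonal. The variances are $2s^2$ on the diagonal and $s^2$ off it, where $s=(2m)^{-3/2}/20$. The expected nuclear norm of $A$ is at most $\sqrt{2m}\,\E\|A\|_F\le\sqrt2/20$. So $f(x)=\frac12x^TAx$, acting on the first $2m$ coordinates, lies in $\cN_1\subset\cN_L$ with probability at least $0.9$.

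A query reveals only $Ax$, and we may assume that the queries are orthonormal. By Gaussian conditioning and rotation invariance, the compression of $A$ to their orthogonal complement is a fresh $m\times m$ matrix of the same kind. Given the answers, $\frac12\tr A$ is therefore Gaussian with standard deviation $1/(80m)$. Any estimate is within $\eps$ of it with probability at most $64\eps m$. Hence $m=\Omega(1/\eps)$.

For the second claim, let $f(x)=\frac12(w\cdot x)^2$, where $w\sim N(0,\frac\theta dI_d)$ and $\theta\in\{\frac12,\frac12+8\eps\}$. With probability $0.99$ we have $||w|^2-\theta|\le\eps$. In that case $f\in\cN_1$, and an estimate of $\E f=\frac12|w|^2$ to error $\eps$ identifies $\theta$. After orthonormalization, $m\le d$ value queries can be simulated from $m$ independent $N(0,\theta/d)$ variables. The two laws of these variables have divergence $O(m\eps^2)$, so $m=\Omega(1/\eps^2)$.
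\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:networks}}\label{app}

We use Maurey's lemma \cite{Pis} in the following form. Let $2\le q<\infty$, and let $\mathcal D$ be a set of functions of $L^q$ norm at most $b$. Then every element of the absolutely convex hull of $\mathcal D$ is within $C_qb/\sqrt s$ of an average of $s$ elements of $\pm\mathcal D\cup\{0\}$.

\begin{proof}
\emph{(A1).} For $f\in\cN_0$, each $\partial^jf$ is a centered Gaussian with variance at most $1$. By the chain rule, $\partial^j(\sigma\circ g)$ is a sum of boundedly many terms. Each is a product of one factor $\sigma^{(i)}(g)$, bounded by $M_i(1+g^2)$, and at most $j$ factors $\partial^{i'}g$. H\"older's inequality bounds all its moments in terms of those of $g$ and its derivatives. The triangle inequality handles the outer sum, and (A1) follows by induction on $L$.

\emph{(A3).} Expanding the chain rule over the paths of the network gives
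\[
\nabla f(x)=\sum_ip_i\,\phi_i(x)\,w_i,\qquad p_i\ge0,\quad\sum_ip_i\le1,\quad|w_i|\le1.
\]
Up to sign, each $\phi_i$ is a product of $L$ factors $\sigma'(g(x))$, so all its moments are bounded. By Cauchy--Schwarz, (A3) holds with $M=\sum_ip_iw_iw_i^T$ and $\Gamma=\sum_ip_i\phi_i^2$.

\emph{(A2): truncation.} Fix $K$, $\mu$ and a level $R\ge2$. For admissible $\sigma$, let $\bar\sigma$ be $\sigma$ with its argument clipped to $[-R,R]$. It is bounded by $CR^2$ and is $CR^2$-Lipschitz. Define classes of functions on the unit sphere of $\R^K$ as follows. Let $\cS_0=\{\alpha\mapsto v\cdot\alpha:|v|\le R\sqrt K\}$, and let $\cS_{l+1}$ be the absolutely convex hull of
\[
\mathcal A_l=\{\bar\sigma\circ g:\ \sigma\text{ admissible},\ g\in\cS_l\}.
\]
Given $f\in\cN_l$ and $G$, form $\bar f\in\cS_l$ by replacing each $\sigma$ with $\bar\sigma$, and each input $w\cdot x$ with $(G^Tw)\cdot\alpha$. If $|G^Tw|>R\sqrt K$, replace that input with $0$ instead. We claim that for all $s,q<\infty$ and every unit vector $\alpha$,
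\begin{equation}\label{eq:trunc}
\big(\E_G|f(G\alpha)-\bar f(\alpha)|^q\big)^{1/q}\le C_{s,q}R^{-s}.
\end{equation}
For $l=0$ this is a Gaussian tail bound. For the inductive step, use
\[
|\sigma(g)-\bar\sigma(\bar g)|\le C(1+g^2)\mathbf 1_{|g|>R}+CR^2|g-\bar g|,
\]
together with the moment bounds on $g(G\alpha)$ and the triangle inequality.

\emph{(A2): covering.} Fix $q\ge2$. Let $\mathsf H(\cdot,t)$ be the logarithm of the $t$-covering number in $L^q(\mu)$, and put $\Theta=R\log(4K/t)$. We show by induction that
\begin{equation}\label{eq:cover}
\mathsf H(\cS_l,t)\le\Theta^{C}K/t^2\qquad(0<t\le1),
\end{equation}
where $C$ depends on $l$, $q$ and $(M_j)$. For $l=0$, the volume bound gives $K\log(1+2R\sqrt K/t)$.

Assume \eqref{eq:cover} for $l$. The functions $\bar\sigma$ are bounded and Lipschitz, and constant on each side of $[-R,R]$. They therefore have a uniform $t/2$-net of logarithmic size $O(R^3/t)$. Hence
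\[
\mathsf H(\mathcal A_l,t)\le\mathsf H\big(\cS_l,t/(CR^2)\big)+O(R^3/t),
\]
which is again a bound of the form \eqref{eq:cover}.

Let $J=\lceil\log_2(2/t)\rceil$, and take $2^{-j}$-nets of $\mathcal A_l$ for $0\le j\le J$. By telescoping, every element of $\mathcal A_l$ is within $t/2$ of a sum of one element from each of certain finite sets $\mathcal D_0,\dots,\mathcal D_J$. The elements of $\mathcal D_j$ have norm $O(R^22^{-j})$, and $\log|\mathcal D_j|\le\Theta^CK4^j$. By Maurey's lemma, the absolutely convex hull of $\mathcal D_j$ is covered to accuracy $t/(2J+2)$ by averages of $O(R^4J^24^{-j}/t^2)$ elements. The number of such averages has logarithm at most $\Theta^{C'}K/t^2$. Summing over $j$ proves \eqref{eq:cover} for $l+1$.

Finally, let $\cC_G$ be a $\lambda/2$-net of $\cS_L$, with $R=C(K/\lambda)^{\delta'}$. If $\delta'$ is small enough in terms of $\delta$, then \eqref{eq:cover} gives the size bound in (A2) with $H=1$ and $p=2$. If $s\ge1/\delta'$ and $C$ is large, then the error in \eqref{eq:trunc} is at most $\lambda/2$. Integrating over $\alpha\sim\mu$ completes the proof.
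\end{proof}

\end{document}
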